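# When Does More Supervision Mean Less Computation? Tradeoffs for Every Signal Structure and Every Form of Weak Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Yi, Wang, Yang, Caramanis and Liu showed that the statistical-computational gap in detecting a sparse Gaussian mixture shrinks as randomly corrupted labels become more accurate. We determine how far this phenomenon extends. The mean difference may lie in any closed cone, the known covariance is arbitrary, and the supervision may be any randomized function of the label vector.

For tests that threshold a low-degree polynomial, the detection boundary factors into one term for the structure and one for the supervision. Each form of supervision is therefore worth a definite number of clean labels, the same for all structures. For a given amount of information, random label noise has the largest possible worth.

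Two laws follow for every structure. First, the gap decreases with supervision whenever the supervision acts on small groups of samples. Without this condition it can grow polynomially. Second, the number of unlabeled samples needed for efficient detection is the square of the number of labeled samples needed. The results assume no conjecture and are tight up to a fixed power of the degree.

## 1 Introduction

Labels often arrive in a degraded form. They may be flipped, missing, averaged over a bag of samples, or replaced by judgments of which samples belong together. Yi et al. (2016) asked how such degradation affects the computation needed for optimal inference.

They studied $n$ samples from two Gaussian classes in $\mathbb R^d$, with an $s$-sparse mean difference and a known, well-conditioned covariance. Each label is kept with probability $\alpha$ and otherwise redrawn at random. The signal strengths needed for detection are

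$$
\sqrt{\frac{s\log d}{n}}\wedge\frac{s\log d}{\alpha^2n}
\qquad\text{and}\qquad
\sqrt{\frac{s^2}{n}}\wedge\frac{s\log d}{\alpha^2n},
\tag{1.1}
$$

for arbitrary tests and, up to logarithms, for efficient statistical query algorithms. The ratio of the two decreases with $\alpha$. They called this "more supervision, less computation".

That conclusion comes from computing both boundaries for one structure and one kind of supervision. It leaves open whether a general principle lies behind it, and what should replace $\alpha$ for other kinds of supervision. We answer both questions. Taking efficient tests to be polynomial threshold tests of polylogarithmic degree, and ignoring polylogarithmic factors, we prove the following.

(i) **Every form of supervision has a worth.** The computational boundary is $\bar\Lambda/W$. Here $\bar\Lambda$ is the computational boundary for a single labeled sample, and $W\in[\sqrt n,n]$ depends only on the supervision.

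(ii) **Label noise is the best use of information.** For every structure, no supervision carrying $\alpha^2n$ nats beats label noise, statistically or computationally. Adaptive label queries do not beat it statistically.

(iii) **More supervision means less computation for every structure.** This holds among all mechanisms that act separately on small bags of samples. It fails for unrestricted mechanisms, even in the sparse model.

(iv) **Removing the labels squares the efficient sample complexity.** In particular, every information-theoretic lower bound for supervised detection yields a computational lower bound for unsupervised detection. The $s^2$ in (1.1) is one instance.

The reason for (iii) is as follows. Draw two label vectors independently given the supervision. Under label noise, their inner product has $L^p$ norm of order $\alpha^2n+\sqrt{np}$ for $p\le n$. Efficient tests can use only small $p$, while arbitrary tests can use every $p$. Supervision adds the same amount to all these norms, so it helps efficient tests proportionally more.

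### 1.1 More Related Work, Our Contribution, and Notation

Computational barriers for sparse mixtures appear in Fan et al. (2018) and, with some clean labels, in Azar and Nadler (2024). Brennan and Bresler (2020) derive $s$-to-$s^2$ gaps for many sparse problems from variants of planted clique. Wang, Lou and Pananjady (2023) ask whether the sparse PCA gap persists for other structures, and treat paths and trees. Choi, Patil and Rinaldo (2026) study gaps for graph-structured signals. García-García and Williamson (2011) discuss degrees of supervision.

We use several established methods.

- Overlap moments underlie the second moment method (Ingster and Suslina, 2003) and the low-degree method (Kunisky et al., 2019; Bandeira et al., 2022).
- Lower bounds for polynomial threshold tests began with Diakonikolas et al. (2025), using derivative estimates of Kane (2011) and Kelley and Meka (2022). See also Hsieh et al. (2026) and Wan et al. (2026). The latter cites a work titled *PTF lower bounds from low-degree testing lower bounds in additive noise models*.
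- Reverse hypercontractivity is used to strengthen tests by Liu, van Handel and Verdú (2020) and by Nagda and Wein (2026).
- Our treatments of limited information and of adaptive queries adapt Fourier arguments from communication complexity (Gavinsky et al., 2007) and query complexity (Tal, 2020).

We claim no novelty for the two Gaussian tools, Lemmas C.3 and C.4, and prove them only because we need these exact forms. Our contribution is the theory of supervision in (i)–(iv).

Like those of Yi et al., our computational lower bounds concern restricted models. Low-degree hardness does not in general imply hardness for all polynomial-time algorithms (Mao, 2026).

**Notation.** Throughout, $p$ is a positive even integer, and tensors carry the Euclidean norm. For a distribution $\pi$ on a Euclidean space and independent $u,u'\sim\pi$, put

$$
q_p(\pi)=\big(\mathbb E\langle u,u'\rangle^p\big)^{1/p}=\|\mathbb E\,u^{\otimes p}\|^{2/p}.
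$$

This is nondecreasing in $p$. We fix a target risk $\epsilon$ and numbers $0<\beta_-<\epsilon<\beta_+<1$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on these three numbers.

## 2 Background

### 2.1 Problem Setup

Let $Z$ be uniform on $\{\pm1\}^n$. Given $Z$, the samples $x_i\sim N(\mu+Z_i\Delta/2,\Sigma)$ are independent. The mean difference $\Delta$ lies in a closed cone, which need not be convex, and $\mu$ and $\Sigma\succ0$ are known. After centering and whitening, the data matrix is

$$
X=\sqrt t\,Zv^\top+G,\qquad t=\Delta^\top\Sigma^{-1}\Delta/4,\qquad v\in V,
$$

where $G$ has independent standard Gaussian entries. The *structure* $V$ is an arbitrary nonempty compact set of unit vectors. A *prior* is a distribution on $V$.

A *mechanism* $K$ is a randomized map from $\{\pm1\}^n$ to a finite set, independent of $G$. We observe $X$ and $Y=K(Z)$. Write $P$ for the law of $(Y,Z)$. For any law $\nu$ of this pair, $\nu_y$ is the law of $Z$ given $Y=y$. Define

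$$
I(K)=I(Y;Z)\ \text{ in nats},\qquad \ell=\ell(K)=\mathbb E\big\|\mathbb E[Z\mid Y]\big\|^2 .
$$

By Jensen's inequality, garbling $Y$ cannot increase $\ell$.

A mechanism is *$b$-local* if the samples are partitioned into fixed bags of size at most $b$, and $Y$ consists of one report per bag, generated independently from that bag's labels. Whenever we call a mechanism $b$-local, we assume $n\ge Cb^2$ for a large enough $C$. Label noise is 1-local, with $\ell=\alpha^2n$ and $I(K)\le\alpha^2n$.

**Definition 2.1.** The risk of a possibly randomized test $\phi(X,Y)$ at strength $\gamma$ is

$$
\mathbb P_{t=0}(\phi=1)+\sup_{v\in V,\ t\ge\gamma}\mathbb P_{v,t}(\phi=0).
$$

The *information-theoretic boundary* $\gamma^*(K)$ is the infimum of those $\gamma$ at which some test has risk at most $\epsilon$.

### 2.2 Computational Model

Statistical queries need independent samples, which a general mechanism does not supply. We use the following model.

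**Definition 2.2.** A *degree-$D$ test* has the form $\mathbf 1\{f_Y(X)>0\}$, where each $f_y$ is a polynomial of degree at most $D$. The coefficients may depend arbitrarily on $y$ and on independent randomness. The *computational boundary* $\bar\gamma_D(K)$ is defined like $\gamma^*(K)$, using only these tests. We write $\mathrm{Gap}_D(K)=\bar\gamma_D(K)/\gamma^*(K)$.

Given its coefficients, such a test takes $(nd)^{O(D)}$ operations. Finding the coefficients is not charged, just as designing queries is not charged in an oracle model. Power sums of degree $O(\log nd)$ approximate coordinatewise maxima and spectral norms within a constant factor.

Let $\Lambda^*$ and $\bar\Lambda_D$ be the two boundaries when $n=1$ and $Y=Z$. This is the classical problem of detecting the mean of $N(\sqrt t\,v,I)$. With $n$ correctly labeled samples, the boundaries are exactly $\Lambda^*/n$ and $\bar\Lambda_D/n$, because everything other than $X^\top Z$ is independent noise.

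## 3 Main Results

Every theorem below holds for every structure $V$, with constants that do not depend on $V$.

### 3.1 Information-theoretic Limits

For $L\ge0$, define

$$
w_p(L)=L+\sqrt{n\,(p\wedge n)},\qquad
\Psi(L)=\inf_\pi\,\sup_p\ \frac{q_p(\pi)\,w_p(L)}{p},
$$

where the infimum is over priors.

**Theorem 3.1.**

(a) Every mechanism satisfies

$$
\gamma^*(K)\ \gtrsim\ \frac1{\Psi(I(K))}\ \gtrsim\ \sqrt{\frac{\Lambda^*}{n}}\wedge\frac{\Lambda^*}{I(K)}.
$$

(b) Every $b$-local mechanism satisfies

$$
\frac1{\sqrt b\,\Psi(\ell)}\ \lesssim\ \gamma^*(K)\ \lesssim\ \frac1{\Psi(\ell)}.
$$

So label noise has boundary of order $1/\Psi(\alpha^2n)$, and no encoding of the labels into $\alpha^2n$ nats does better. Part (a) also extends the first rate in (1.1), as a lower bound, to all structures and mechanisms.

Choosing which labels to see after looking at the data gains almost nothing.

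**Theorem 3.2.** Let $n\ge3$. Suppose a test sees $X$, adaptively requests at most $L$ true labels, and has risk at most $\epsilon$ at strength $\gamma$. Then $\gamma\gtrsim1/(\Psi(L)\log^2n)$.

### 3.2 Computational Limits

**Definition 3.3.** The *coherence* of the structure and the *worth* of the mechanism are

$$
a_p=\min_\pi q_p(\pi),\qquad
W_p^\pm(K)=\inf_{\nu\le P/\beta_\pm}\ \max_y\ q_p(\nu_y).
$$

Here $\nu$ ranges over probability laws of $(Y,Z)$, and $y$ over values of positive $\nu$-probability.

The infimum allows atypical labelings to be discarded. The levels $\beta_\pm$ may be fixed arbitrarily close to $\epsilon$.

**Theorem 3.4 (Factorization).** For every mechanism and every $p$,

$$
\bar\gamma_{p/2}(K)\ \gtrsim\ \frac1{p^2\,a_p\,W_p^+(K)},
\qquad
\bar\gamma_{2p}(K)\ \lesssim\ \frac p{a_p\,W_p^-(K)}.
$$

The structure enters only through $a_p$, and the supervision only through its worth. Up to powers of the degree, efficient tests therefore rank all mechanisms in one order, whatever the structure. The next theorem evaluates the worth.

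**Theorem 3.5.**

(a) Every mechanism satisfies $\sqrt n\le W_p^\pm\lesssim w_p(I(K))$.

(b) Every $b$-local mechanism satisfies $w_p(\ell)\lesssim W_p^\pm\lesssim\sqrt b\,w_p(\ell)$.

(c) Every $b$-local mechanism satisfies $\omega\lesssim W_p^\pm\lesssim p\,\omega$, where

$$
\omega^2=\mathbb E\big\|\mathbb E[ZZ^\top\mid Y]\big\|_F^2 .
$$

Part (c) has no loss in $b$. Summing the entries in the definition of $\omega^2$ gives these values.

| Supervision | Order of $\omega$ |
|---|---|
| None | $\sqrt n$ |
| Label noise | $\sqrt n+\alpha^2n$ |
| $L$ clean labels | $\sqrt n+L$ |
| Class proportions in bags of size $b$ | $\sqrt n+n/b$ |
| Which samples share a class, in bags of size $b$ | $\sqrt{nb}$ |

We can now compare the two boundaries.

**Theorem 3.6 (More supervision, less computation).** The function

$$
g_p(\ell)=\frac{\Psi(\ell)}{a_p\,(\ell+\sqrt n)}
$$

is nonincreasing, and every $b$-local mechanism satisfies

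$$
\mathrm{Gap}_{p/2}(K)\gtrsim\frac{g_p(\ell)}{p^2\sqrt b},\qquad
\mathrm{Gap}_{2p}(K)\lesssim p\sqrt b\;g_p(\ell).
$$

Consequently, if $K$ and $K'$ are $b$-local and $\ell(K)\le\ell(K')$, then

$$
\mathrm{Gap}_{4D}(K')\ \lesssim\ b\,D^3\,\mathrm{Gap}_D(K).
$$

This applies in particular when $K$ is a garbling of $K'$.

**Theorem 3.7 (Square law).** Let $D\ge1$.

(a) Every $b$-local mechanism satisfies

$$
\bar\gamma_D(K)\gtrsim\frac{\bar\Lambda_{4D}}{\sqrt b\,D^3(\ell+\sqrt n)},\qquad
\bar\gamma_{4D}(K)\lesssim\frac{D^3\,\bar\Lambda_D}{\ell+\sqrt n}.
$$

(b) Every mechanism satisfies

$$
\bar\gamma_D(K)\gtrsim\frac{\Lambda^*}{D^2\,(I(K)+\sqrt n)}.
$$

(c) Under label noise, suppose an algorithm makes $Q\ge2$ queries to $\mathrm{VSTAT}(n)$ and has risk at most $\epsilon$ at strength $\gamma$ against every valid oracle. Then

$$
\gamma\ \gtrsim\ 1\wedge\frac{\Lambda^*}{(\alpha^2n+\sqrt n)\log Q}.
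$$

The oracle $\mathrm{VSTAT}(n)$ answers a $[0,1]$-valued query of mean $m$ to within $\max\{1/n,\sqrt{m(1-m)/n}\}$. The oracle of Yi et al. has at least this tolerance once its tail probability is at most $e^{-2}$, so (c) holds in their model too.

To read the theorem in terms of samples, fix $\gamma$. If a degree-$D$ test succeeds with $L$ labeled samples, then a degree-$4D$ test succeeds with $O(D^6L^2)$ unlabeled samples. If every test needs $L$ labeled samples, then every degree-$D$ test needs $\Omega(L^2/D^4)$ unlabeled samples.

For label noise and polylogarithmic degree, every structure has the same phase diagram up to polylogarithmic factors.

(i) For $\alpha\le n^{-1/4}$, the labels change neither boundary.

(ii) For larger $\alpha$, the computational boundary falls like $1/(\alpha^2n)$, and the information-theoretic boundary falls no faster.

(iii) At $\alpha=1$ the gap is $\bar\Lambda_D/\Lambda^*$. Supervision closes the gap exactly when the normal means problem has none.

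**Sparse vectors.** Let $V$ be the $s$-sparse unit vectors, with $s\le d^{1/3}$. Then $\Lambda^*\asymp s\log d$ (Baraud, 2002). Pairing $\mathbb Ev^{\otimes p}$ with $d^{-1/2}\sum_je_j^{\otimes p}$ gives $a_p\ge d^{-1/p}/s$. With $p\asymp\log d$, Theorems 3.4, 3.5 and 3.7 recover the second rate in (1.1) up to logarithms.

**Rank-one tensors.** Let $V=\{u_1\otimes\cdots\otimes u_r:u_i\in\mathbb S^{N-1}\}$ with $n\ge N$, and treat $r$ and the degree as constants. By convexity, the rotation-invariant prior minimizes every $q_k$, and it has $q_k\asymp((k\wedge N)/N)^{r/2}$ for even $k$. There is no gap for $r=1$. For $r\ge2$,

$$
g_p(\ell)\asymp N^{r/2-1}\,\frac{\ell+\sqrt{nN}}{\ell+\sqrt n}.
$$

Supervision thus shrinks the gap by a factor $\sqrt N$. This closes it for matrices, but not for tensors of higher order.

Locality cannot be dropped from Theorem 3.6.

**Proposition 3.8.** In the sparse example, let $D\ge2\log d+4$ and $D\log(2n)\le s\log d\le n$. Without supervision, $\mathrm{Gap}_D\lesssim\sqrt s$. Yet some mechanism has $\mathrm{Gap}_D(K)\gtrsim\sqrt n/D^2$.

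Yi et al. allow the midpoint $\mu$ to be unknown. The tests behind Theorems 3.1, 3.6 and 3.7 are translation invariant, so those theorems also hold in that setting, with $\Lambda^*$ and $\bar\Lambda_D$ defined as above.

### 3.3 Implication for Estimation

The same barrier applies to learning the direction or the classifier. We do not claim matching upper bounds for these tasks, which can be harder than detection.

**Corollary 3.9.** For each $\delta\in(0,1)$ there is $c_\delta>0$ such that the following holds for every mechanism whenever $t\le c_\delta\Lambda^*/(D^2(I(K)+\sqrt n))$.

(a) If $\hat v=f_Y(X)/\|f_Y(X)\|$ for nonzero polynomial maps $f_y$ of degree at most $D$, then $\inf_{v\in V}\mathbb E|\langle\hat v,v\rangle|\le4\delta+C/\sqrt{\Lambda^*}$.

(b) If a fresh sample $x$ is classified by whether $f_Y(X,x)>0$, with $\deg f_y\le D$, then for some $v\in V$ the error probability is at least $1/2-2\delta$.

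## A Proofs of the Main Results

A *certificate* of order $p$ and level $\lambda$ is a family of tensors $S_y\in(\mathbb R^n)^{\otimes p}$ with $\|S_y\|\le1$. It *holds* at $(y,z)$ if $\langle S_y,z^{\otimes p}\rangle\ge\lambda^{p/2}$. We use four lemmas, proved in Appendix B.

**Lemma A.1.** Let $\delta\in(0,1)$. For every mechanism there is an event of $P$-probability at least $1-\delta$ whose conditional law $\nu$ satisfies $q_p(\nu_y)\le C_\delta\,w_p(I(K))$ for all $y$ and $p$. For a $b$-local mechanism there is also such an event with the bound $C_\delta\sqrt b\,w_p(\ell)$.

**Lemma A.2.** A $b$-local mechanism has certificates of every order $p$, with levels $c\,w_p(\ell)$, that hold simultaneously with probability at least $1-Cb/\sqrt n$. They lie in $(\mathbf 1^\perp)^{\otimes p}$ and satisfy $\langle S_y,z^{\otimes p}\rangle\ge0$ for all $z$.

**Lemma A.3.** Let $\pi$ be a prior, let $\nu\le P/\beta_+$, and put $m_p=\gamma\,q_p(\pi)\max_yq_p(\nu_y)$.

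(i) If $m_p\le cp$ for all $p$, then $\gamma^*(K)\ge\gamma$.

(ii) If $m_p\le c\,p^{3/2}/D^2$ for all $p\le2D$, then $\bar\gamma_D(K)\ge\gamma$.

**Lemma A.4.** Suppose certificates of orders $p\in\mathcal P$, with bounded positive levels $\lambda_p$, hold simultaneously with probability at least $1-\beta_-$. Put

$$
\psi=\inf_\pi\sup_{p\in\mathcal P}q_p(\pi)\lambda_p/p .
$$

Then some test has risk at most $\epsilon$ at strength $C/\psi$. If $\mathcal P=\{p\}$, the test has degree $2p$. If the certificates lie in $(\mathbf 1^\perp)^{\otimes p}$, it is translation invariant.

### A.1 Proof of Theorem 3.1

For any $L$, choose a prior with

$$
q_p(\pi)\,w_p(L)\le2p\,\Psi(L)\quad\text{for all }p.\tag{A.1}
$$

Take $L=I(K)$, and take $\nu$ from Lemma A.1 with $\delta=1-\beta_+$. Then $m_p\lesssim\gamma\Psi(L)p$, so Lemma A.3(i) gives the first inequality in (a). The same argument with $L=\ell$ gives the lower bound in (b). Lemmas A.2 and A.4 give the upper bound in (b).

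When $n=1$, the scalar $1$ is a certificate of level $1$ at every order. Lemma A.4 then gives $\inf_\pi\sup_pq_p(\pi)/p\lesssim1/\Lambda^*$. So there is a prior $\pi^*$ with

$$
q_p(\pi^*)\le1\wedge\frac{Cp}{\Lambda^*}\quad\text{for all }p.\tag{A.2}
$$

Since $1\wedge x\le\sqrt x$, this prior shows that $\Psi(L)\lesssim L/\Lambda^*+\sqrt{n/\Lambda^*}$. This completes (a). ∎

### A.2 Proof of Theorem 3.2

Take $\pi$ from (A.1), write $\Psi=\Psi(L)$, and let $R=\langle v,v'\rangle$ for independent $v,v'\sim\pi$. We bound the Bayes risk, so we may fix the test's randomness. Then $\phi(x,\cdot)$ is a decision tree of depth at most $L$ for each $x$.

Expand the centered likelihood ratio of $(X,Z)$ at strength $t$ in the Fourier basis:

$$
\mathbb E_\pi e^{\sqrt t\,z^\top xv-nt/2}-1=\sum_{J\subseteq[n]}h_{t,J}(x)\prod_{i\in J}z_i .
$$

The power of $\phi$ minus its size equals $\mathbb E\sum_J\hat\phi(G;J)\,h_{\gamma,J}(G)$. By Lemma C.2, this is at most

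$$
\|h_{\gamma,\varnothing}\|_2+\sum_{k=1}^L\Big(\frac{CL\log n}k\Big)^{k/2}\,\mathbb E\max_{|J|=k}|h_{\gamma,J}(G)|.\tag{A.3}
$$

Gaussian integration gives

$$
\|h_{t,\varnothing}\|_2^2=\mathbb E\cosh^n(tR)-1,\qquad
\|h_{t,J}\|_2^2=\mathbb E\big[\tanh^{k}(tR)\cosh^n(tR)\big]\quad(|J|=k\ge1).
$$

Uniform labels have $q_p\le w_p(0)$ by Khintchine's inequality. Hence (A.1) and the series bound (B.1) below give

$$
\mathbb E\cosh^n(tR)-1\le\sum_{k\ge1}(4e\,t\Psi)^k.
$$

For $t\Psi\le c$, Cauchy–Schwarz and $\cosh^2u\le\cosh2u$ now yield $\|h_{t,J}\|_2\le2\,(t\,q_{2k}(\pi))^{k/2}$.

Set $t=\gamma\log n$ and $\rho^2=1/\log n$. The Gaussian noise operator rescales the signal, so $h_{\gamma,J}=\mathcal T_\rho h_{t,J}$. Lemma C.1(b) gives $\|h_{\gamma,J}\|_{1+\log n}\le\|h_{t,J}\|_2$. There are at most $n^k$ sets of size $k$, and $q_{2k}(\pi)\le4k\Psi/L$. Therefore

$$
\mathbb E\max_{|J|=k}|h_{\gamma,J}(G)|\le2e^k\Big(\frac{4k\,\gamma\Psi\log n}L\Big)^{k/2}.
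$$

So (A.3) is at most $C\sum_{k\ge1}(C\gamma\Psi\log^2n)^{k/2}$. This is less than $1-\epsilon$ when $\gamma\Psi\log^2n\le c$. ∎

### A.3 Proof of Theorem 3.4

**Lower bound.** Choose $\pi$ attaining $a_p$, and $\nu$ attaining $W_p^+$ within a factor two. Then $m_k\le2\gamma a_pW_p^+$ for all even $k\le p$. Apply Lemma A.3(ii) with $D=p/2$.

**Upper bound.** Put $\lambda=W_p^-/2$. By Lemma A.4, it suffices to find a certificate of level $\lambda$ that fails with probability at most $\beta_-$.

For each $y$, let $\beta_y$ be the largest $\beta\in(0,1]$ for which some probability law $\nu_y\le P_y/\beta$ has $q_p(\nu_y)\le\lambda$. The maximum exists by compactness if any such $\beta$ does. Otherwise put $\beta_y=0$.

Suppose $\mathbb E\beta_Y\ge\beta_-$. Then the law $\nu(y,z)=P(y)\beta_y\nu_y(z)/\mathbb E\beta_Y$ is at most $P/\beta_-$, so $W_p^-\le\lambda$, a contradiction. Hence $\mathbb E\beta_Y+\xi\le\beta_-$ for some $\xi>0$.

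If $\beta_y+\xi>1$, put $S_y=0$. Otherwise consider the compact convex set

$$
\big\{\mathbb E_\eta Z^{\otimes p}:\ \eta\text{ a probability law},\ \eta\le P_y/(\beta_y+\xi)\big\}.
$$

All its points have norm greater than $\lambda^{p/2}$. Let $S_y$ be its point of least norm, normalized. Then $\mathbb E_\eta\langle S_y,Z^{\otimes p}\rangle>\lambda^{p/2}$ for every such $\eta$.

The failure set of $S_y$ must have $P_y$-probability less than $\beta_y+\xi$, since otherwise conditioning on it would give an admissible $\eta$. In both cases the failure probability given $y$ is at most $\beta_y+\xi$. Averaging over $y$ completes the proof. ∎

### A.4 Proof of Theorem 3.5

Note that $W_p^-\le W_p^+$. Every law on $\{\pm1\}^n$ has $q_2^2=\|\mathbb EZZ^\top\|_F^2\ge n$, which gives the lower bound in (a). Lemma A.1 gives the upper bounds in (a) and (b).

For the other lower bounds we use one observation. Suppose a nonnegative certificate of level $\lambda$ fails with probability at most $\beta_-/2$. Under any $\nu\le P/\beta_-$ it holds with probability at least $1/2$, and hence also under some $\nu_y$. Thus $q_p(\nu_y)^{p/2}\ge\lambda^{p/2}/2$, and so $W_p^-\ge\lambda/2$. With Lemma A.2, this proves (b).

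For (c), draw $Z,Z'$ independently given $Y$, and let $R_j$ be their inner product on bag $j$. The $R_j$ are independent and bounded by $b$. Their sum has mean $\ell$ and second moment $\omega^2\ge n$. Bernstein's inequality gives

$$
\big(\mathbb E\,q_p(P_Y)^p\big)^{1/p}\le\ell+C(\sqrt p\,\omega+pb)\lesssim p\,\omega .
$$

Markov's inequality in $Y$ then gives $W_p^+\lesssim p\,\omega$.

Let $A\succeq0$ be the block-diagonal part of $\mathbb E[ZZ^\top\mid Y]$, with one block per bag. Put $\sigma^2=\mathbb E\|A\|_F^2=\sum_j\mathbb ER_j^2\ge n$, so that $\omega^2\le\ell^2+\sigma^2$.

Both $Z^\top AZ$ and $\|A\|_F^2$ are sums of independent terms in $[0,b^2]$ with total mean $\sigma^2$. Their variances are therefore at most $b^2\sigma^2$. By Chebyshev's inequality, $A/\|A\|_F$ is a nonnegative certificate of order 2 and level $\sigma/3$ that fails with probability at most $Cb^2/n$. So $W_p^-\ge W_2^-\gtrsim\sigma$. Part (b) gives $W_p^-\gtrsim\ell$, and (c) follows. ∎

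### A.5 Proofs of Theorems 3.6 and 3.7

We will use $w_k(L)\le\sqrt k\,(L+\sqrt n)$. Let $K$ be $b$-local. Apply Lemma A.3(ii) with a prior attaining $a_p$ and the law from Lemma A.1. Apply Lemma A.4 with the order-$p$ certificate from Lemma A.2. These give

$$
\bar\gamma_{p/2}(K)\gtrsim\frac1{p^2\sqrt b\,a_p(\ell+\sqrt n)},\qquad
\bar\gamma_{2p}(K)\lesssim\frac p{a_p\,w_p(\ell)}\le\frac p{a_p(\ell+\sqrt n)}.\tag{A.4}
$$

**Theorem 3.6.** Dividing (A.4) by the bounds of Theorem 3.1(b) gives both bounds on the gap. For each $k$, the ratio $w_k(\ell)/(\ell+\sqrt n)$ is nonincreasing in $\ell$. Suprema and infima preserve this property, so $g_p$ is nonincreasing. The comparison of $K$ and $K'$ follows with $p=2D$.

**Theorem 3.7(a).** When $n=1$ the worth is $1$. Theorem 3.4 therefore gives $\bar\Lambda_{p/2}\gtrsim1/(p^2a_p)$ and $\bar\Lambda_{2p}\lesssim p/a_p$. Substitute these into (A.4) with $p=2D$.

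**Theorem 3.7(b).** The prior (A.2) and Lemma A.1 give

$$
m_p\lesssim\frac{\gamma\,(I(K)+\sqrt n)}{\Lambda^*}\,p^{3/2}.\tag{A.5}
$$

Apply Lemma A.3(ii).

**Theorem 3.7(c).** We follow the correlation method of Feldman et al. (2013). Let $\gamma\le1$, draw $v,v'\sim\pi^*$, and let $\mathcal L_v$ be the likelihood ratio of one noisily labeled sample. With $R=\langle v,v'\rangle$,

$$
\kappa:=\mathbb E_0(\mathcal L_v-1)(\mathcal L_{v'}-1)=\cosh(\gamma R)-1+\alpha^2\sinh(\gamma R).
$$

Thus $|\kappa|\le(\gamma R)^2+2\alpha^2\gamma|R|$. Choose $p\lesssim\log Q$ with $Qe^{-p}<1-\epsilon$. If $p\gamma(\alpha^2n+\sqrt n)\le c\Lambda^*$, then (A.2) gives $2n\|\kappa\|_p\le e^{-2}$.

Consider a query $f$ with null mean $m_0$ and alternative mean $m_v=m_0+\delta_v$. If $m_0$ is not a valid answer under $v$, then

$$
\operatorname{Var}_0f\le m_0(1-m_0)\le m_v(1-m_v)+|\delta_v|<2n\delta_v^2 .
$$

Cauchy–Schwarz in the $p$th tensor power gives $\mathbb E\delta_v^p\le(\operatorname{Var}_0f\cdot\|\kappa\|_p)^{p/2}$. So the null answer is invalid with probability at most $e^{-p}$.

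Let the oracle return the null answer whenever it is valid. The transcript then equals the null transcript with probability at least $1-Qe^{-p}>\epsilon$, and the risk is at least this large. ∎

### A.6 Proofs of Proposition 3.8 and Corollary 3.9

**Proposition 3.8.** Without supervision, take $p\in[\log d,\log d+2]$ in (A.4) to get $\bar\gamma_D\lesssim s\sqrt{\log d/n}$. Theorem 3.1(a) gives $\gamma^*\gtrsim\sqrt{s\log d/n}$. So the gap is $O(\sqrt s)$.

A dual BCH code gives a subgroup of $\{\pm1\}^n$ of size at most $(2n)^D$ whose uniform distribution is $2D$-wise independent and unbiased. Let $Y$ be the coset containing $Z$. Then $q_p(P_y)\le\sqrt{np}$ for $p\le2D$. By (A.2) and Lemma A.3(ii), $\bar\gamma_D\gtrsim s\log d/(D^2\sqrt n)$.

Now consider the statistic $\max_{z\in Y}\max_{v\in V}z^\top Xv/\sqrt n$. Under the null, a union bound over the coset and the supports shows that it is at most $C\sqrt{s\log d}$ with probability $1-\epsilon/2$. Under the alternative it is at least $\sqrt{n\gamma}$ plus a standard Gaussian. Hence $\gamma^*\lesssim s\log d/n$. ∎

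**Corollary 3.9.** Draw $v\sim\pi^*$. By Lemma A.1, the bound (A.5) and Lemma C.4, with probability at least $1-2\delta$,

$$
\|f_Y(X)-f_Y(G)\|<\delta\|f_Y(G)\|.
$$

On this event the normalized vectors differ by at most $2\delta$. The vector $f_Y(G)$ is independent of $v$, and every fixed unit vector $u$ has $\mathbb E\langle u,v\rangle^2\le q_2(\pi^*)\lesssim1/\Lambda^*$. This proves (a).

For (b), append the fresh sample as an unlabeled row. This raises each $q_p(\nu_y)$ by at most one. With probability at least $1-2\delta$, the prediction equals the one computed from noise alone, which is independent of the fresh label. ∎

## B Proofs for Technical Lemmas

### B.1 Proof of Lemma A.1

Let $\iota=\log(2^nP_Y(Z))$. It has mean $I(K)$ and satisfies $P(\iota<-u)\le e^{-u}$, so $\mathbb E\iota_+\le I(K)+1$. The event $E=\{\iota\le2(I(K)+1)/\delta\}$ therefore fails with probability at most $\delta/2$.

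Condition on $E\cap\{P(E\mid Y)\ge1/2\}$, which fails with probability at most $2P(E^c)\le\delta$. Each $\nu_y$ then has a density $h\le e^H$ with respect to the uniform law, where $H\le C_\delta(I(K)+1)$.

Let $Z,Z'\sim\nu_y$ be independent, let $u\in\mathbb R$, and put $\rho=|\tanh u|$. Lemma C.1(a) and the bound $\mathbb Eh^{1+\rho}\le e^{H\rho}$ give

$$
\mathbb Ee^{u\langle Z,Z'\rangle}
=\cosh^n(u)\sum_J\tanh^{|J|}(u)\,\hat h(J)^2
\le e^{nu^2/2}\|h\|_{1+\rho}^2
\le e^{nu^2/2+2H|u|}.
$$

Hence $\mathbb P(|\langle Z,Z'\rangle|\ge2H+x)\le2e^{-x^2/(2n)}$, and so $q_p(\nu_y)\le2H+C\sqrt{np}$. For $p>n$, use $q_p\le n$ instead.

For a local mechanism, let $M=\mathbb E[Z\mid Y]$ and condition on $\|M\|^2\le\ell/\delta$. Given $Y$, the bags are independent and their squared sizes sum to at most $nb$. Hoeffding's inequality gives $q_p(P_y)\le\|M\|^2+C\sqrt{pnb}$. Again use $q_p\le n$ for $p>n$. ∎

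### B.2 Proof of Lemma A.2

Write $z^\circ$ for the projection of $z$ onto $\mathbf 1^\perp$. Let $u$ be uniform on the unit sphere of $\mathbf 1^\perp$, and let $\sigma_p$ be the $L^p$ norm of $\langle u,e\rangle$ for a unit vector $e\in\mathbf 1^\perp$. Then

$$
\sigma_p^p=\prod_{j=0}^{p/2-1}\frac{2j+1}{n-1+2j}\ge\Big(\frac p{e(n+p)}\Big)^{p/2}.
$$

The tensor $S=\sigma_p^{-p/2}\,\mathbb Eu^{\otimes p}$ has norm one, and $\langle S,z^{\otimes p}\rangle=(\sigma_p\|z^\circ\|^2)^{p/2}$. With probability at least $1-2/n$ we have $\|Z^\circ\|^2\ge n/2$. On this event these certificates hold at levels $c\,w_p(0)$ for all $p$. This settles every order with $\ell\le w_p(0)$.

For any remaining order we have $\ell\ge\sqrt n$. Let $M=\mathbb E[Z\mid Y]$. Both $\langle M,Z\rangle$ and $\|M\|^2$ are sums over independent bags, with mean $\ell$ and variance at most $b\ell$. Also,

$$
\mathbb E|\langle M-M^\circ,Z\rangle|=\mathbb E|\langle M,\mathbf 1\rangle\langle Z,\mathbf 1\rangle|/n\le1 .
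$$

So with probability at least $1-Cb/\sqrt n$, we have $\langle M^\circ,Z\rangle\ge\ell/2$ and $\|M^\circ\|^2\le2\ell$. On this event $(M^\circ/\|M^\circ\|)^{\otimes p}$ holds at level $\ell/8\ge w_p(\ell)/16$. We use the zero tensor when $M^\circ=0$. ∎

### B.3 Proof of Lemma A.3

Fix the test's randomness, and put $U=\sqrt\gamma\,Zv^\top$ with $v\sim\pi$. Since $P\ge\beta_+\nu$, the Bayes risk is at least

$$
\beta_+\,\mathbb E_\nu\big[\phi(G,Y)+1-\phi(G+U,Y)\big].
$$

Choose $\delta>0$ with $\beta_+(1-\delta)>\epsilon$. It suffices to show that the bracket has mean at least $1-\delta$ given each $y$. Given $y$, two independent copies satisfy $\langle U,U'\rangle=\gamma\langle Z,Z'\rangle\langle v,v'\rangle$, whose $L^p$ norm is at most $m_p$.

(i) Bound each odd-order norm by the next even one. The $\chi^2$-divergence of $G+U$ from $G$ is then

$$
\mathbb Ee^{\langle U,U'\rangle}-1\le\sum_{k\ge1}\frac{(2ck)^k}{k!}\le\sum_{k\ge1}(2ec)^k.\tag{B.1}
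$$

For small $c$, the total variation distance is at most $\delta$.

(ii) By Lemma C.4, $f_y(G+U)$ and $f_y(G)$ have the same sign with probability at least $1-\delta$. The case $f_y\equiv0$ is trivial. ∎

### B.4 Proof of Lemma A.4

Since $d^{-1/2}\le q_p(\pi)\le1$, we have $0<\psi<\infty$. Map $V$ into a Hilbert space by

$$
\Phi(v)=\bigoplus_{p\in\mathcal P}\Big(\frac{\lambda_p}{\psi p}\Big)^{p/2}v^{\otimes p}.
$$

For every prior, the supremum in the definition of $\psi$ is attained, because the levels are bounded. Hence $\|\mathbb E_\pi\Phi\|^2=\sum_p(q_p(\pi)\lambda_p/(\psi p))^p\ge1$.

Normalize the point of least norm in the closed convex hull of $\Phi(V)$. This gives a unit vector $T=\bigoplus_pT_p$ with $\langle T,\Phi(v)\rangle\ge1$ on $V$. Since $\sum_p2^{-p/2}\le1$, each $v\in V$ has an order $p$ with

$$
\langle T_p,v^{\otimes p}\rangle\ge\Big(\frac{\psi p}{2\lambda_p}\Big)^{p/2}.\tag{B.2}
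$$

Let $F_{p,y}$ be the polynomial of Lemma C.3 for the tensor product of the order-$p$ certificate and $T_p$. Put $\delta=(\epsilon-\beta_-)/2$. Reject when $F_{p,Y}(X)>\delta^{-p}$ for some $p\in\mathcal P$. The type-I error is at most $\sum_p\delta^p\le\delta$.

Under an alternative $(v,t)$ with $t\ge\gamma$, take $p$ from (B.2). Condition on any $(Y,Z)$ at which the certificates hold. Lemma C.3 and $p!\le p^p$ give

$$
\mathbb E\frac1{F_{p,Y}(X)}\le\frac{4^pp^p}{(\gamma\psi p/2)^p}=\Big(\frac8{\gamma\psi}\Big)^p .
$$

For $\gamma\ge8/(\delta^2\psi)$, Markov's inequality shows that the test accepts with conditional probability at most $\delta$. The risk is at most $\beta_-+2\delta=\epsilon$.

The degree claim is immediate. If the certificates lie in $(\mathbf 1^\perp)^{\otimes p}$, the construction in Lemma C.3 is unchanged when $\mathbf 1\mu^\top$ is added to $X$. ∎

## C Supporting Lemmas

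Here $G,G'$ are independent standard Gaussian vectors, and $\mathcal T_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}\,G')$.

**Lemma C.1** (Bonami and Nelson, see O'Donnell, 2014; Borell, 1982).

(a) For $h:\{\pm1\}^n\to\mathbb R$ and $\rho\in[0,1]$, we have $\sum_J\rho^{|J|}\hat h(J)^2\le\|h\|_{1+\rho}^2$.

(b) In Gaussian space, $\|\mathcal T_\rho f\|_{1+1/\rho^2}\le\|f\|_2$ for $\rho\in(0,1]$.

(c) In Gaussian space, if $f\ge0$, $s<r<1$ and $\rho^2\le(1-r)/(1-s)$, then $\|\mathcal T_\rho f\|_s\ge\|f\|_r$.

**Lemma C.2** (Sherstov, Storozhenko and Wu, 2023). If $\phi:\{\pm1\}^n\to\{0,1\}$ is computed by a decision tree of depth $L$, then for $k\ge1$,

$$
\sum_{|J|=k}|\hat\phi(J)|\le C^k\sqrt{\binom Lk(1+\log n)^{k-1}} .
$$

**Lemma C.3.** For every tensor $T$ of order $p$ with $\|T\|\le1$, there is a nonnegative polynomial $F$ of degree at most $2p$ such that $\mathbb EF(G)\le1$ and

$$
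\mathbb E\frac1{F(G+u)}\le\frac{4^pp!}{\langle T,u^{\otimes p}\rangle^2}\quad\text{for all }u.
$$

*Proof.* The Hermite polynomial $h(x)=\mathbb E\langle T,(x+iG')^{\otimes p}\rangle/\sqrt{p!}$ satisfies $\mathbb Eh(G)^2\le1$ and $\mathbb Eh(G+u)=\langle T,u^{\otimes p}\rangle/\sqrt{p!}$. Put $F=\mathcal T_{1/2}(h^2)$, so that $\mathbb EF(G)\le1$.

We have $F(\cdot+u)=\mathcal T_{1/2}\big(h(\cdot+u/2)^2\big)$. Lemma C.1(c) with $s=-1$ and $r=1/2$ gives

$$
\Big(\mathbb E\frac1{F(G+u)}\Big)^{-1}\ge\big(\mathbb E|h(G+u/2)|\big)^2\ge\frac{\langle T,u^{\otimes p}\rangle^2}{4^pp!}.\qquad∎
$$

**Lemma C.4.** Let $f$ be a nonzero polynomial map of degree at most $D$ between Euclidean spaces. Let $U$ be independent of $G$, with $\|\langle U,U'\rangle\|_{2k}\le\eta k^{3/2}$ for $1\le k\le D$, where $U'$ is an independent copy. If $\eta D^2\le c_\delta$, then

$$
\mathbb P\big(\|f(G+U)-f(G)\|<\delta\|f(G)\|\big)\ge1-\delta .
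$$

*Proof.* **Step 1: trigonometric polynomials.** Let $\tau(\theta)$ be a nonzero trigonometric polynomial of degree at most $D$. Write it as $z^{-D}$ times a polynomial in $z=e^{i\theta}$ with roots $\zeta_1,\dots,\zeta_N$, where $N\le2D$. Then

$$
\frac{\tau'}{i\tau}=\frac N2-D+\frac12\sum_j\frac{z+\zeta_j}{z-\zeta_j}.
$$

Separate the roots with $|\zeta_j|<1$ from the others, and conjugate their terms. This gives $|\tau'/\tau|\le D+(|F_1|+|F_2|)/2$ on the circle. Each $F_i$ is a sum of at most $2D$ functions $(1+az)/(1-az)$ with $|a|\le1$.

In the disc, $\operatorname{Re}F_i\ge0$, so $|F_i|^{1/2}\le\sqrt2\operatorname{Re}F_i^{1/2}$. By the mean value property and Fatou's lemma, $|F_i|^{1/2}$ has mean at most $2\sqrt D$ on the circle. Hence $|\tau'/\tau|^{1/2}$ has mean at most $4\sqrt D$.

**Step 2: one derivative.** Let $g$ be a nonzero polynomial map of degree at most $D$, and let $\xi$ be an independent standard Gaussian vector. Apply Step 1 to $\tau(\theta)=\langle\xi,g(G\cos\theta+G'\sin\theta)\rangle$. By rotation invariance,

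$$
\mathbb E\left|\frac{\xi^\top\nabla g(G)\,G'}{\langle\xi,g(G)\rangle}\right|^{1/2}\le4\sqrt D .
$$

Given $G$, the numerator has second moment $\|\nabla g\|^2$ and fourth moment at most $9\|\nabla g\|^4$. By Paley–Zygmund, its modulus is at least $\|\nabla g\|/2$ with probability at least $1/16$. The modulus of the denominator exceeds $3\|g\|$ with probability below $1/100$. Therefore

$$
\mathbb E\big(\|\nabla g(G)\|/\|g(G)\|\big)^{1/2}\le C\sqrt D .
$$

**Step 3: all derivatives.** Let $r_j=\|\nabla^jf(G)\|/\|\nabla^{j-1}f(G)\|$ for $j\le\deg f$, and $r_j=0$ beyond. By Step 2, Markov's inequality and a union bound, with probability at least $1-C/B$,

$$
\frac1N\sum_{j\le N}\sqrt{r_j}\le B\sqrt D\,N^{1/8}\quad\text{for all }N=1,2,4,\dots
$$

On this event, the arithmetic-geometric mean inequality gives, for every $k$,

$$
\|\nabla^kf(G)\|\le(5B^2Dk^{1/4})^k\,\|f(G)\| .
$$

**Step 4: Taylor expansion.** Every tensor $T$ of order $k\le D$ satisfies

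$$
\mathbb E\langle T,U^{\otimes k}\rangle^2\le\|T\|^2\,\|\mathbb EU^{\otimes2k}\|\le\|T\|^2(\eta k^{3/2})^k .
$$

Apply this to each output coordinate of $\nabla^kf(G)$, and use $k!\ge(k/e)^k$. On the event of Step 3,

$$
\mathbb E_U\|f(G+U)-f(G)\|\le\|f(G)\|\sum_{k=1}^D\big(5eB^2D\sqrt\eta\big)^k .
$$

Take $B=2C/\delta$, and then $c_\delta$ small enough that the sum is at most $\delta^2/2$. Markov's inequality completes the proof. ∎
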